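# Sharp Polynomial Bounds for Imitation Learning in Mean-field Games with Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Mean Field Game (MFG), a population that imitates an expert feeds its mistakes back into its own dynamics. For games with common noise, Lambrecht and Laurière (2026) bound the resulting exploitability by a multiple of $\Lambda^H\delta$. Here $\delta$ is the Behavioral Cloning (BC) error, $H$ is the horizon, and $\Lambda=1+L_P+L_E$ collects the Lipschitz constants of the dynamics and of the policy. We show that the common noise can remove this exponential factor. Suppose that at each step, with probability $p>0$, the noise is a non-degenerate shock, possibly of very small amplitude. Then the exploitability is $O(H^2\delta^\alpha)$ for every
$$\alpha<\theta=\min\Big\{1,\frac{\log(1/(1-p))}{\log\Lambda}\Big\}.$$
Under a quantitative form of non-degeneracy we reach $\alpha=\theta$ and prove a matching lower bound, both up to a logarithm at one critical value of $p$. Our general inequality also covers $p=0$, where it implies the earlier bound. Finally, we remove $L_E$ from the adversarial bound, with no condition on the noise.

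## 1. Introduction

Mean Field Games (Lasry and Lions, 2007; Huang et al., 2006) describe many small agents who interact through their distribution. When a **common noise** acts on all of them, this distribution is random and policies must react to it. In **Imitation Learning (IL)**, one observes an equilibrium population, without its reward, and fits a policy $\pi^A$. The question is whether a population that adopts $\pi^A$ is still close to equilibrium.

Lambrecht and Laurière (2026), cited below as [LL], give the first answer with common noise. Put $L=L_P+L_E$ and $\Lambda=1+L$. Their Theorems 3.1 and 3.2 bound the exploitability by the BC and adversarial (ADV) errors:
$$\mathcal E(\pi^A)\le\delta^{BC}\Big[r_{\max}H^2+\frac{2\Lambda^H}{L^2}\big(L_r+r_{\max}(1+L_E)\big)\Big],\tag{1}$$
$$\mathcal E(\pi^A)\le\delta^{ADV}\Big[H(2L_r+3L_Er_{\max}+r_{\max})+3r_{\max}H^2L\Big].\tag{2}$$
Bound (1) is informative only when the BC error is exponentially small in $H$. It is also the same for every law of the common noise. We show that this law can change the order of the bound.

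**Related Work:** Bounds (1) and (2) extend those of Ramponi et al. (2023) for deterministic mean fields. We know of no improvement of either in the common noise setting.

The closest single-agent work is by Maran et al. (2023). For Lipschitz problems with discount $\gamma$, they prove a Hölder BC bound whose sharp exponent is the ratio of $\log(1/\gamma)$ to the logarithm of the closed-loop Lipschitz constant. They also obtain stronger guarantees when smooth noise is injected at every step. Related Hölder estimates for discounted value functions appear in Motte and Pham (2022) and Harder and Peitz (2024). Block et al. (2023) use continuity in total variation for imitation, and Simchowitz et al. (2025) show that errors can compound exponentially in continuous control.

Our problem is undiscounted and concerns equilibria, and the noise may be degenerate most of the time. The probability of a step without a shock turns out to play the role of $\gamma$. In MFGs, non-degenerate common noise is known to have a different benefit, namely uniqueness of equilibria (Bayraktar et al., 2021).

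**Challenges:** The proof of (1) runs both populations under the same noise. They can separate exponentially fast under that coupling, even when the noise is smooth, so another comparison is needed. It must also cover the **best response** to the learner's population, which need not be continuous. Finally, errors do grow by a factor $\Lambda$ per step between shocks, and a shock with a rough density smooths them at no prescribed rate.

**Contributions:**

1. **From exponential to quadratic.** We prove a BC inequality that implies (1), and that is quadratic in $H$ as soon as quantitatively regular shocks have positive probability (Theorem 3.1). Every exponent below $\theta$ is obtained under a purely qualitative condition (Theorem 3.3).
2. **Sharpness.** A four-state game matches the dependence on the horizon, the error and the shock amplitude, up to a logarithm when $(1-p)\Lambda=1$ (Theorem 3.4).
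3. **Adversarial bound.** We remove $L_E$ from (2). The bound becomes linear in $H$ when $L_P=0$ (Theorem 3.5).

Sec. 2 sets up the problem, Sec. 3 states the results, Sec. 4 treats examples and Sec. 5 concludes. The proofs are in the appendices.

## 2. Problem Setting

### 2.1 Mean Field Dynamics and Nash Equilibria

**Notation.** We write $\Delta_{\mathcal S}$ for the simplex over a finite set $\mathcal S$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a vector, or the variation norm (total mass of the absolute value) of a signed measure.

**Main components.** We use the model of [LL]. The state and action spaces $\mathcal X,\mathcal A$ are finite, and the initial distribution is $\rho_0$. The common noises $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. with law $\nu^0$ on a Polish space $\mathcal E^0$. The kernel $P(x,a,\rho,e)\in\Delta_{\mathcal X}$ and the reward $r(x,a,\rho)$ are measurable. A **strategy** is a measurable map $\mathcal X\times\Delta_{\mathcal X}\to\Delta_{\mathcal A}$, and a **policy** is a sequence $\pi=(\pi_n)_{0\le n<H}$ of strategies. The set of all policies is $\Pi$.

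**Distribution evolution.** For $\mu\in\Delta_{\mathcal X\times\mathcal A}$ with state marginal $\bar\mu$, put
$$F(\mu,e)=\sum_{x,a}\mu(x,a)P(x,a,\bar\mu,e),\qquad m_n^\pi(\rho)(x,a)=\rho(x)\pi_n(a|x,\rho).$$
A population using $\pi$ evolves by $\rho_0^\pi=\rho_0$, $\mu_n^\pi=m_n^\pi(\rho_n^\pi)$ and $\rho_{n+1}^\pi=F(\mu_n^\pi,\varepsilon_{n+1})$.

**Best response and Nash equilibrium.** An agent using $\pi'$ in this population has $X_0\sim\rho_0$, $a_n\sim\pi'_n(X_n,\rho_n^\pi)$ and $X_{n+1}\sim P(X_n,a_n,\rho_n^\pi,\varepsilon_{n+1})$. For a nonempty class $\mathcal D\subseteq\Pi$ of deviations, define
$$V(\pi',\pi)=\mathbb E\sum_{n=0}^{H-1}r(X_n,a_n,\rho_n^\pi),\qquad \mathcal E_{\mathcal D}(\pi)=\sup_{\pi'\in\mathcal D}V(\pi',\pi)-V(\pi,\pi).$$
The **exploitability** is $\mathcal E=\mathcal E_\Pi$, and $\pi$ is a **Nash equilibrium** when $\mathcal E(\pi)=0$.

### 2.2 Imitation Proxies and Assumptions

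Let $\pi^E$ be the expert and $\pi^A$ the learner, with superscripts shortened to $E$ and $A$. The local error is
$$g_n=\sum_x\rho_n^E(x)\|\pi_n^A(x,\rho_n^E)-\pi_n^E(x,\rho_n^E)\|=\|m_n^A(\rho_n^E)-\mu_n^E\|.$$
The two proxies of [LL] are $\delta^{BC}=\max_n\mathbb E g_n$ and $\delta^{ADV}=\max_n\mathbb E\|\mu_n^A-\mu_n^E\|$.

**Assumption 2.1.** The maps $r$ and $P$ are Lipschitz in $\rho$ with constants $L_r$ and $L_P$, uniformly in their other arguments.

**Assumption 2.2.** $|r|\le r_{\max}$, where $r_{\max}>0$.

If this bound holds only along the population flows, as in [LL], clipping $r$ preserves the values and Assumption 2.1.

Let $\Pi_{\rm lip}$ be the set of policies with $\|\pi_n(x,\rho)-\pi_n(x,\rho')\|\le L_E\|\rho-\rho'\|$ for all arguments. This is the pointwise form of the Lipschitz condition in [LL]. As there, we take $L=L_P+L_E>0$. We call $\mathcal D$ **admissible** if $\mathcal D=\Pi$ or $\mathcal D\subseteq\Pi_{\rm lip}$, and we bound
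$$G_{\mathcal D}=|\mathcal E_{\mathcal D}(\pi^A)-\mathcal E_{\mathcal D}(\pi^E)|.$$
For an equilibrium expert, $G_\Pi=\mathcal E(\pi^A)$. The case $\mathcal D\subseteq\Pi_{\rm lip}$ covers the convention of [LL], where equilibrium and exploitability are both relative to a Lipschitz class.

### 2.3 Regular Common Noise

For a Borel set $R\subseteq\mathcal E^0$ and a bounded measurable $u$ on $\mathcal X\times\Delta_{\mathcal X}$, put
$$T^Ru(x,a,\mu)=\int_R\sum_yP(y|x,a,\bar\mu,e)\,u(y,F(\mu,e))\,\nu^0(de)=:\int u\,d\Gamma^R_{x,a}(\mu).$$
Thus $\Gamma^R_{x,a}(\mu)$ is the joint law of the agent's next state and the next mean field, restricted to the event $\varepsilon\in R$. We drop $R$ when $R=\mathcal E^0$.

**Definition 2.3.** Let $p\in[0,1]$ and $\kappa\ge0$.

- The noise is **$p$-regular** if every $\mu$ admits a set $R$ with $\nu^0(R)\ge p$ such that all the maps $\Gamma^R_{x,a}$ are continuous at $\mu$ in variation norm.
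- It is **$(p,\kappa)$-regular** if one set $R$ with $\nu^0(R)\ge p$ satisfies $\|\Gamma^R_{x,a}(\mu)-\Gamma^R_{x,a}(\mu')\|\le\kappa\|\mu-\mu'\|$ for all $x,a,\mu,\mu'$.

The first notion is in the spirit of the continuous components of Tuominen and Tweedie (1979). Neither involves the reward or the policies, and neither constrains the noise outside $R$. **Every game is $(0,0)$-regular.** In examples, $p$ is the frequency of the shocks and $1/\kappa$ is proportional to their amplitude.

Throughout, $q=1-p$ and $0^0=1$. For $p>0$ we put
$$\theta=\min\{1,\log(1/q)/\log\Lambda\},$$
with $\theta=1$ when $q=0$.

## 3. Imitation Learning Results

We begin with the main bound. The proofs for this section are in Appendix A.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let the noise be $(p,\kappa)$-regular. Put*
$$b_i=\kappa r_{\max}i+q\big[L_r+r_{\max}(L_Ei+L_P(i-1))\big].$$
*For all $\pi^E\in\Pi$, $\pi^A\in\Pi_{\rm lip}$ and admissible $\mathcal D$,*
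$$G_{\mathcal D}\le r_{\max}H^2\delta^{BC}+2\sum_{\substack{i\ge1,\ j\ge0\\ i+j<H}}q^j\min\{2r_{\max}i,\ b_i\Lambda^j\delta^{BC}\}.\tag{3}$$
*In particular, let $p>0$ and $K=1+\kappa+L+L_r/r_{\max}$. If $q\Lambda\ne1$, then*
$$G_{\mathcal D}\le C\,r_{\max}H^2\,(K\delta^{BC})^\theta,\tag{4}$$
*where $C$ depends only on $p$ and $\Lambda$. If $q\Lambda=1$, then (4) holds with the extra factor $1+\log_+(1/(K\delta^{BC}))$.*

**Remark 3.2.** Inequality (3) implies (1). Take $p=\kappa=0$ and keep the second term of each minimum. The double sum is at most
$$\delta^{BC}\frac{\Lambda^H}{L}\sum_{i\ge1}b_i\Lambda^{-i}=\delta^{BC}\frac{\Lambda^H}{L}\Big[\frac{L_r}{L}+r_{\max}\frac{L_E\Lambda+L_P}{L^2}\Big],$$
and $L_E\Lambda+L_P=L(1+L_E)$.

At the other end, $p=1$ gives $G_{\mathcal D}\le(1+\kappa)r_{\max}H^2\delta^{BC}$. This case follows from Lemma A.1 alone, so it needs no Lipschitz condition on $P$, $r$ or the policies.

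The next result shows that the exponent does not depend on how smooth the shocks are.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, let the noise be $p$-regular with $p>0$, and let $0<\alpha<\theta$. There is a constant $C$, depending only on $P,\nu^0,p,L_P,L_E,\alpha$, such that*
$$G_{\mathcal D}\le C\,(r_{\max}H^2+L_rH)\,(\delta^{BC})^\alpha$$
*for all $H$, all $\pi^E\in\Pi$ and $\pi^A\in\Pi_{\rm lip}$, and all admissible $\mathcal D$.*

We next show that these bounds are sharp.

**Theorem 3.4.** *Fix $p\in(0,1]$, $L_P,L_E\ge0$ with $L>0$, and $L_r,r_{\max}>0$. There are $c,C,\kappa_0>0$, depending only on these numbers, with the following property. Let $\kappa\ge\kappa_0$, $0<\delta\le1/\kappa$ and $H\ge C\log(1/\delta)$. Then there is a game with four states and three actions that satisfies Assumptions 2.1 and 2.2 and has $(p,\kappa)$-regular noise. It has a Nash equilibrium $\pi^E\in\Pi_{\rm lip}$ and a policy $\pi^A\in\Pi_{\rm lip}$ with $\delta^{BC}\le\delta$ and*
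$$\mathcal E(\pi^A)\ge\mathcal E_{\Pi_{\rm lip}}(\pi^A)\ge c\min\{H,\ H^2(\kappa\delta)^\theta\}.$$
*If $\theta<1$, the data $P,\nu^0,r,\rho_0$ do not depend on $\delta$ or $H$.*

Since $\mathcal E\le2r_{\max}H$ always holds, this matches (4) in $H$, $\delta$ and $\kappa$ when $q\Lambda\ne1$. When $\theta<1$, taking $H$ of order $\log(1/\delta)$ shows that Theorem 3.3 fails for every $\alpha>\theta$, whatever power of $H$ is allowed.

We then turn to the adversarial proxy.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold. For any noise and any $\pi^E,\pi^A\in\Pi$,*
$$G_\Pi\le\delta^{ADV}\Big[H(2L_r+r_{\max})+\tfrac12r_{\max}L_PH(H-1)\Big].$$

Here equilibrium and exploitability are both measured against all policies, and no policy needs to be Lipschitz.

Theorem 3.1 also yields a polynomial sample complexity.

**Corollary 3.6.** *In the setting of (4), with $q\Lambda\neq1$, let $\pi^E$ be a Nash equilibrium whose strategies lie in a known finite class $\mathcal C$ of $L_E$-Lipschitz strategies. Observe $N$ independent expert episodes $(\rho_n^E,X_n,a_n)_{n<H}$, and fit each $\pi_n^A\in\mathcal C$ by maximum likelihood on the actions. For $\epsilon>0$ and $\zeta\in(0,1)$, we have $\mathcal E(\pi^A)\le\epsilon$ with probability at least $1-\zeta$ once*
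$$N\ge8K^2\,(Cr_{\max}H^2/\epsilon)^{2/\theta}\log(H|\mathcal C|/\zeta).$$

**Results Interpretation and Analysis:** An error $\delta$ needs about $k=\log(1/(\kappa\delta))/\log\Lambda$ steps to grow to the amplitude of a shock. An earlier shock hides most of it. The probability of $k$ steps without a shock is $q^k$, which equals $(\kappa\delta)^\theta$ when $\theta<1$.

This gives a transition at $p=L/(1+L)$. Above it, the bound has the order $H^2\delta$ familiar from finite single-agent problems. Below it, the power of $\delta$ decreases while the power of $H$ stays the same.

Some condition on the noise is necessary. Since $\theta\to0$ as $p\to0$, Theorem 3.4 shows that Assumptions 2.1 and 2.2 alone imply no bound $\mathrm{poly}(H)\,(\delta^{BC})^\alpha$ with a fixed $\alpha>0$.

## 4. Examples

The proofs for this section are in Appendix B.

### 4.1 First Example: Smooth Shocks

**Model:** A Borel part of $\mathcal E^0$ is identified with an open set $O\subseteq\mathbb R^m$. On $O$, the absolutely continuous part of $\nu^0$ has density $f$, and $\partial_eP$ exists and is continuous in $(\rho,e)$. The rest of the noise is arbitrary. Let $O_\mu\subseteq O$ be the set where $\partial_eF(\mu,e)$ has rank $|\mathcal X|-1$.

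**Proposition 4.1.** *Under Assumption 2.1, the noise is $p$-regular with $p=\inf_\mu\int_{O_\mu}f$.*

No regularity of $f$ is required.

### 4.2 Second Example: Rare Relocations

**Model:** With probability $p$, the noise draws $\xi\in\Delta_{\mathcal X}$ and the kernel is $(1-\eta)P^0(x,a,\rho)+\eta\xi$. That is, a fraction $\eta\in(0,1]$ of the agents is relocated according to $\xi$. With probability $1-p$ the dynamics are arbitrary.

**Proposition 4.2.** *Under Assumption 2.1, the noise is $p$-regular if $\xi$ has a density on the simplex. If $\xi$ is uniform, it is $(p,\kappa)$-regular with $\kappa=(1+L_P)(|\mathcal X|+1)/\eta$.*

Thus adding arbitrarily rare and arbitrarily small relocations to any game satisfying Assumptions 2.1 and 2.2 makes its BC bound quadratic in $H$.

### 4.3 Third Example: The Two-State Environment

**Model:** The first benchmark of [LL] has $\mathcal X=\mathcal A=\{0,1\}$, $\rho_0=(\frac12,\frac12)$, $r(x,a,\rho)=-\rho(x)$ and $\nu^0=\mathrm{Beta}(b,b)$. Its kernel is
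$$P(x,a,\rho,e)=(1-\eta)\delta_a+\eta[e\rho],\qquad[e\rho](1)=\frac{e\rho(1)}{e\rho(1)+(1-e)\rho(0)}.$$
This noise degenerates at the boundary of the simplex, but our method still applies.

**Proposition 4.3.** *Let $b\ge1$ and $0<\eta<1$. For every Nash equilibrium $\pi^E$ and every $\pi^A\in\Pi$,*
$$\mathcal E(\pi^A)\le C_{b,\eta}\,H^2\,(\delta^{BC})^{b/(b+1)}.$$

## 5. Conclusion

Any positive frequency of regular common shocks replaces the exponential BC bound by a quadratic one, and that frequency determines the best power of the error. Two limitations remain. Our upper and lower bounds differ by a logarithm when $q\Lambda=1$. Also, a noise with finitely many values is in general only $(0,0)$-regular, and then (3) keeps the exponential order of (1).

## Appendix A. Useful Inequalities and Proofs

### A.1 Useful Inequalities

In the population $\pi^A$, the pair $(X_n,\rho_n^A)$ is a controlled Markov chain. A **value sequence** $u=(u_n)_{n\le H}$ is defined by $u_H=0$,
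$$Q_n(x,a,\rho)=r(x,a,\rho)+Tu_{n+1}(x,a,m_n^A(\rho)),$$
and one of two rules:

- the *optimal* sequence has $u_n(x,\rho)=\max_aQ_n(x,a,\rho)$;
- the sequence *of a policy* $\pi'$ has $u_n(x,\rho)=\sum_a\pi'_n(a|x,\rho)Q_n(x,a,\rho)$.

By dynamic programming, $\mathbb Eu_0(X_0,\rho_0)$ equals $\sup_{\pi'}V(\pi',\pi^A)$ in the first case and $V(\pi',\pi^A)$ in the second. In both, $|u_n|,|Q_n|\le r_{\max}(H-n)$. For a single function $u$, write
$$\Omega^R(u;\mu,\mu')=\max_{x,a}|T^Ru(x,a,\mu)-T^Ru(x,a,\mu')|.$$

The first lemma evaluates the learner's value functions along the expert's flow, where the BC error is measured. It uses the performance difference argument of Kakade and Langford (2002).

**Lemma A.1.** *Let Assumption 2.2 hold, and let $\pi^E,\pi^A\in\Pi$. Suppose that*
$$\sum_{n=0}^{H-2}\mathbb E\,\Omega\big(u_{n+1};\mu_n^E,m_n^A(\rho_n^E)\big)\le B\tag{5}$$
*for the sequence of $\pi^A$. Suppose also that (5) holds for the optimal sequence if $\mathcal D=\Pi$, and for the sequence of each $\pi'\in\mathcal D$ otherwise. Then $G_{\mathcal D}\le r_{\max}H^2\delta^{BC}+2B$.*

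*Proof.* Let an agent use any $\pi''\in\Pi$ in the expert population. Given the past, the conditional mean of $u_{n+1}(X_{n+1},\rho_{n+1}^E)$ is $Tu_{n+1}(X_n,a_n,\mu_n^E)$. Telescoping and (5) give
$$\Big|V(\pi'',\pi^E)-\mathbb Eu_0(X_0,\rho_0)-\sum_{n<H}\mathbb E\big[Q_n(X_n,a_n,\rho_n^E)-u_n(X_n,\rho_n^E)\big]\Big|\le B.$$
If $u$ is the sequence of $\pi''$, the sum vanishes. If $u$ is optimal, the sum is nonpositive for every $\pi''$ and vanishes for a policy that is greedy for $Q$. Therefore
$$\Big|\sup_{\mathcal D}V(\cdot,\pi^E)-\sup_{\mathcal D}V(\cdot,\pi^A)\Big|\le B,\qquad|V(\pi^A,\pi^E)-V(\pi^A,\pi^A)|\le B.$$

It remains to show $|V(\pi^E,\pi^E)-V(\pi^A,\pi^E)|\le r_{\max}H^2\delta^{BC}$, which is Theorem 3.5 of [LL]. To see it, let $\tilde Q_n$ be the action values of $\pi^A$ in the expert population. The same telescoping writes the difference as
$$\sum_n\mathbb E\sum_{x,a}\rho_n^E(x)\,(\pi_n^E-\pi_n^A)(a|x,\rho_n^E)\,\tilde Q_n(x,a,\rho_n^E),$$
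and $|\tilde Q_n|\le r_{\max}H$. Adding the three estimates proves the lemma. ∎

For the rest of A.1, Assumptions 2.1 and 2.2 hold and $\pi^A\in\Pi_{\rm lip}$. We only consider the optimal sequence and the sequences of policies in $\Pi_{\rm lip}$. Put
$$d(\mu,\mu')=\|\mu-\mu'\|+L_P\|\bar\mu-\bar\mu'\|,\qquad\varphi_u(t)=\sup_{y,\ \|\rho-\rho'\|\le t}|u(y,\rho)-u(y,\rho')|.$$
The two measures in (5) have the same state marginal, so their distance $d$ is exactly $g_n$.

**Lemma A.2.** *If $|u|\le M$ and $R$ is Borel, then*
$$\Omega^R(u;\mu,\mu')\le\nu^0(R)\big[ML_P\|\bar\mu-\bar\mu'\|+\varphi_u(d(\mu,\mu'))\big].\tag{6}$$
*Moreover, $d(m_n^A(\rho),m_n^A(\rho'))\le\Lambda\|\rho-\rho'\|$, and value sequences satisfy*
$$|u_n(x,\rho)-u_n(x,\rho')|\le\big(L_r+L_Er_{\max}(H-n)\big)\|\rho-\rho'\|+\Omega\big(u_{n+1};m_n^A(\rho),m_n^A(\rho')\big).\tag{7}$$

*Proof.* A stochastic matrix does not increase the $\ell_1$ norm, so $\|F(\mu,e)-F(\mu',e)\|\le d(\mu,\mu')$ for every $e$. Changing first the kernel and then the argument of $u$ in $T^Ru$ gives (6).

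Next, $\|m_n^A(\rho)-m_n^A(\rho')\|\le(1+L_E)\|\rho-\rho'\|$, which gives the bound on $d$.

Finally, a maximum or a fixed average over actions changes by at most $\max_a|Q_n(x,a,\rho)-Q_n(x,a,\rho')|$. Changing the weights of a Lipschitz policy costs at most $L_E\|\rho-\rho'\|\sup|Q_n|$. This gives (7). ∎

**Lemma A.3.** *Let the noise be $(p,\kappa)$-regular and $1\le h\le H$. If $\bar\mu=\bar\mu'$, then*
$$\Omega(u_{H-h};\mu,\mu')\le\sum_{j=0}^{h-1}q^j\min\{2r_{\max}(h-j),\ b_{h-j}\Lambda^j\|\mu-\mu'\|\}.$$

*Proof.* Let $\varphi_h=\varphi_{u_{H-h}}$ and
$$\psi_h(t)=\min\{2r_{\max}h,\ \kappa r_{\max}ht+q\varphi_h(t)\}.$$
These functions are nondecreasing, and $\psi_0=0$. Use Definition 2.3 on $R$, inequality (6) on $R^c$, and the trivial bound $\Omega\le2r_{\max}h$. For arbitrary $\mu,\mu'$ this gives
$$\Omega(u_{H-h};\mu,\mu')\le\psi_h(d(\mu,\mu'))+r_{\max}hL_P\|\bar\mu-\bar\mu'\|.\tag{8}$$
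Insert (8) with $h-1$ into (7):
$$\varphi_h(t)\le\big[L_r+r_{\max}(L_Eh+L_P(h-1))\big]t+\psi_{h-1}(\Lambda t).$$
Hence
$$\psi_h(t)\le\min\{2r_{\max}h,\ b_ht\}+q\,\psi_{h-1}(\Lambda t).$$
Iterating this inequality and applying (8) finishes the proof. ∎

The last lemma is an inequality of the type introduced by Doeblin and Fortet (1937). It turns continuity without a rate into a Hölder estimate. Write $[u]_\alpha=\sup_{t>0}\varphi_u(t)/t^\alpha$.

**Lemma A.4.** *Let the noise be $p$-regular, $0<\alpha<1$ and $q'>q$. There is $C_0$ such that, for all $M$, all $u$ with $|u|\le M$ and all $\mu,\mu'$,*
$$\Omega(u;\mu,\mu')\le(q'[u]_\alpha+C_0M)\,d(\mu,\mu')^\alpha.$$

*Proof.* Choose $\tau>0$ with $q+2\tau^{1-\alpha}\le q'$. Each point of $\Delta_{\mathcal X\times\mathcal A}$ has an open neighborhood and a set $R$ with $\nu^0(R)\ge p$ such that
$$\max_{x,a}\|\Gamma^R_{x,a}(\mu)-\Gamma^R_{x,a}(\mu')\|\le\tau\tag{9}$$
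for all $\mu,\mu'$ in that neighborhood. By compactness this cover has a Lebesgue number. So there is $t_0\in(0,1]$ such that every pair with $d(\mu,\mu')\le t_0$ satisfies (9) for some such $R$.

Let $t=d(\mu,\mu')$ and $S=[u]_\alpha$. We may assume $t>0$ and $S<\infty$. If $t>t_0$, then $\Omega\le2M\le2Mt_0^{-\alpha}t^\alpha$.

If $t\le t_0$, put $s=t/\tau$ and
$$v(y,\rho)=\inf_{\rho'}\big\{u(y,\rho')+Ss^{\alpha-1}\|\rho-\rho'\|\big\}.$$
Then $|v|\le M$, the function $v$ is $Ss^{\alpha-1}$-Lipschitz in $\rho$, and
$$0\le u-v\le\sup_{z\ge0}S(z^\alpha-s^{\alpha-1}z)\le Ss^\alpha.$$
Split $Tu=T^{R^c}u+T^Rv+T^R(u-v)$. Apply (6) to the first two terms and (9) to the third:
$$\Omega(u;\mu,\mu')\le Mt+qSt^\alpha+Ss^{\alpha-1}t+\tau Ss^\alpha=Mt+(q+2\tau^{1-\alpha})St^\alpha.$$
Since $t\le t^\alpha$, the lemma holds with $C_0=2t_0^{-\alpha}$. ∎

### A.2 Proofs of the Theorems

**Proof of Theorem 3.1.** The bound in Lemma A.3 is concave and nondecreasing in $\|\mu-\mu'\|$. Apply it in (5) with $h=H-1-n$. Jensen's inequality replaces $g_n$ by $\delta^{BC}$, and Lemma A.1 gives (3), with $i=h-j$.

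Now let $p>0$ and $s=K\delta^{BC}$. If $s=0$, then (3) gives $G_{\mathcal D}=0$. If $s>1$, then (4) follows from $G_{\mathcal D}\le4r_{\max}H$. So let $0<s\le1$. Since $b_i\le r_{\max}Ki$, inequality (3) gives
$$G_{\mathcal D}\le r_{\max}H^2(s+2\Sigma),\qquad\Sigma=\sum_{j\ge0}q^j\min\{1,\Lambda^js\}.$$
Let $k\ge0$ be the least integer with $\Lambda^ks\ge1$. Then $\Lambda^ks\le\Lambda$ and $\Sigma=s\sum_{j<k}(q\Lambda)^j+q^k/p$. There are three cases.

- If $q\Lambda<1$, then $\Sigma\le s/(1-q\Lambda)$.
- If $q\Lambda=1$, then $\Sigma\le s(k+1/p)$, and $k\le1+\log(1/s)/\log\Lambda$.
- If $q\Lambda>1$, then $q^k=\Lambda^{-k\theta}\le s^\theta$, so $\Sigma\le\big(\frac{\Lambda}{q\Lambda-1}+\frac1p\big)s^\theta$.

Since $s\le s^\theta$, the result follows. ∎

**Proof of Theorem 3.3.** We have $q\Lambda^\alpha<1$, so we can choose $q'>q$ with $q'\Lambda^\alpha<1$. Let $M=r_{\max}H$. Combine Lemmas A.2 and A.4, using $t\le2t^\alpha$ on $[0,2]$:
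$$[u_n]_\alpha\le2(L_r+L_EM)+\Lambda^\alpha C_0M+q'\Lambda^\alpha[u_{n+1}]_\alpha.$$
Since $u_H=0$, we get $[u_n]_\alpha\le C_1(L_r+M)$, with $C_1$ independent of $n$, $H$ and the policies. By Lemma A.4 and Jensen's inequality, (5) holds with
$$B=H(C_1+C_0)(L_r+M)(\delta^{BC})^\alpha.$$
Apply Lemma A.1 and $\delta^{BC}\le2(\delta^{BC})^\alpha$. ∎

**Proof of Theorem 3.4.** Between shocks, the game uses a self-reinforcing state, as in the numerical example of Ramponi et al. (2023). Shocks erase small discrepancies, while a discrepancy above their amplitude grows and persists. Below, $c$ and $C$ depend only on the fixed parameters.

*Step 1: the game.* Put
$$\ell=\min\{1,L/4\},\qquad\lambda=\ell/6,\qquad\sigma=\frac{2(1+L_P)}{\lambda\kappa}.$$
Choose $\kappa_0\ge3$ so that $\sigma\le\min\{\lambda/6,1/(4L)\}$ for all $\kappa\ge\kappa_0$. In particular $\sigma\le1/36$.

The states are $0,1,2,3$, and all agents start at $0$. The actions are *stay*, *go* and *collect*. Define
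$$y(\rho)=\rho(1)+\rho(2),\qquad w(\rho)=\max\{\rho(1),\ y(\rho)-\sigma\}.$$
Both are $\frac12$-Lipschitz on the simplex. The reward is
$$r(x,a,\rho)=\min\{r_{\max},L_r\}\,\mathbf 1_{\{a=\text{collect}\}}\,\big(y(\rho)-\tfrac14\big)_+.$$

With probability $q$ the noise is *calm*. Otherwise it is a *shock*, which carries independent variables $\xi\sim\mathrm{Unif}[0,1]$ and $I\sim\mathrm{Bernoulli}(s)$. The parameter $s$ is chosen in Step 3. A transition has two stages.

1. An agent playing *go* is sent to state $1$. Any other agent is sent there with probability $\min\{1,L_Pw(\rho)\}$. An agent who is not sent keeps its state, except that $3$ becomes $0$.
2. This stage takes place only at a shock. First, state $1$ becomes $2$. Then each agent is relocated with probability $\lambda$. A relocated agent goes to $2$ with probability $\sigma\xi$, to $3$ with probability $I/2$, and otherwise to $0$.

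Only the first stage depends on $\rho$, and it is $L_P$-Lipschitz. So both assumptions hold.

*Step 2: regularity.* Let $R$ be the set of shocks. Let $t(x,a,\rho)$ be the probability of being in $\{1,2\}$ after the first stage, and put $v(\mu)=\sum_{x,a}\mu(x,a)t(x,a,\bar\mu)$. At a shock, the next mean field is
$$(1-Z-\lambda I/2,\ 0,\ Z,\ \lambda I/2),\qquad Z=(1-\lambda)v(\mu)+\lambda\sigma\xi.$$
The agent's kernel has the same form, with $t(x,a,\bar\mu)$ in place of $v(\mu)$.

Let $d=d(\mu,\mu')$. Both $t$ and $v$ change by at most $d/2$ between $\mu$ and $\mu'$. Keeping $I$ fixed, pair the value $\xi$ for $\mu$ with $\xi+h$ for $\mu'$, where
$$h=\frac{(1-\lambda)(v(\mu)-v(\mu'))}{\lambda\sigma}.$$
Paired values give the same mean field, and agent kernels at distance at most $2d$. The unpaired values have measure at most $|h|$ on each side. Hence
$$\|\Gamma^R_{x,a}(\mu)-\Gamma^R_{x,a}(\mu')\|\le2|h|+2d\le\frac{2d}{\lambda\sigma}\le\kappa\|\mu-\mu'\|.$$

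*Step 3: the policies.* The expert always plays *stay*. By induction, its flow satisfies $\rho_n^E(1)=0$ and $y(\rho_n^E)\le\sigma$. Thus $w$ and all rewards vanish along this flow, and $\pi^E$ is a Nash equilibrium.

The learner plays *go* with probability $\min\{1,L_Ew(\rho)+\beta\mathbf 1_{\{x=3\}}\}$, and otherwise plays *stay*. This policy lies in $\Pi_{\rm lip}$. We choose
$$(\beta,s)=(\delta,1)\quad\text{if }\theta<1,\qquad\quad\beta=\frac{6\sigma}{\lambda},\ \ s=\min\{1,\delta/\beta\}\quad\text{if }\theta=1.$$
In both cases $\beta\le1$. In any population, state $3$ has mass $\lambda/2$ just after a shock with $I=1$, and mass $0$ at all other times. Therefore $\delta^{BC}\le\lambda\beta ps\le\delta$.

*Step 4: a large discrepancy persists.* In the learner's population, each agent is sent to state $1$ with probability at least
$$\gamma(w)=1-(1-L_Ew)_+(1-L_Pw)_+.$$
The function $\gamma$ is nondecreasing and satisfies
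$$\gamma(w)\ge\min\{1,Lw/2\},\qquad Lw-L^2w^2\le\gamma(w)\le Lw.$$
Let $y_n=y(\rho_n^A)$, and suppose $y_n\ge2\sigma$. Then $w\ge y_n/2$, so $\gamma(w)\ge\ell y_n$. Whatever the noise,
$$y_{n+1}\ge(1-\lambda)\big(y_n+\ell y_n(1-y_n)\big)\ge(1+\ell/4)\min\{y_n,\tfrac12\}.$$
The second inequality holds because $y+\ell y(1-y)$ is nondecreasing on $[0,1]$ and $(1-\ell/6)(1+\ell/2)\ge1+\ell/4$. So once $y_n\ge2\sigma$, the sequence reaches $\frac12$ within $C\log\kappa$ steps and never falls below $\frac12$ again.

*Step 5: reaching $2\sigma$.* For $n\ge1$ we construct an event $B_n$ with $\mathbb P(B_n)\ge c(\kappa\delta)^\theta$, on which $y$ reaches $2\sigma$ by time $n+C\log(1/\delta)$.

Suppose first that $\theta=1$. Let $B_n$ be the event that $\varepsilon_n$ is a shock with $I=1$. Then $\mathbb P(B_n)=ps\ge c\kappa\delta$. On $B_n$ we have $y_{n+1}\ge(1-\lambda)\lambda\beta/2=3(1-\lambda)\sigma\ge2\sigma$.

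Suppose now that $\theta<1$, so that $q=\Lambda^{-\theta}$. Let $k\ge0$ be the least integer with $\Lambda^k\lambda\delta/2\ge4\sigma$. Since $\kappa\delta\le1$, we have $\Lambda^k\le C/(\kappa\delta)$. Let $B_n$ be the event that $\varepsilon_n$ is a shock and the next $k+1$ noises are calm. Then
$$\mathbb P(B_n)=pq^{k+1}\ge c(\kappa\delta)^\theta.$$
On $B_n$, put $z_j=\rho_{n+1+j}^A(1)$. Then $z_0\ge\lambda\delta/2$, and for $j<k$,
$$z_{j+1}\ge z_j+(1-z_j)\gamma(z_j)\ge\Lambda z_j(1-Lz_j).$$
Assume that $z_j<2\sigma$ for all $j\le k$. Then $Lz_j\le\frac12$, so $1/z_{j+1}\le(1/z_j+2L)/\Lambda$. Iterating gives
$$\frac1{z_k}\le\frac{\Lambda^{-k}}{z_0}+2\le\frac1{4\sigma}+2\le\frac1{2\sigma},$$
a contradiction. Hence $y$ reaches $2\sigma$ by time $n+k+1$.

*Step 6: conclusion.* In both cases, two distinct events $B_n,B_{n'}$ are either disjoint or independent. Let $S=\sum_{1\le n\le H/4}\mathbf 1_{B_n}$. Then $\mathbb ES^2\le\mathbb ES+(\mathbb ES)^2$, and the Cauchy–Schwarz inequality gives
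$$\mathbb P(S\ge1)\ge\frac{\mathbb ES}{1+\mathbb ES}\ge c\min\{1,H(\kappa\delta)^\theta\}.$$
Recall that $\kappa\le1/\delta$. If $H\ge C\log(1/\delta)$ with $C$ large enough, Steps 4 and 5 show that on $\{S\ge1\}$ we have $y_n\ge\frac12$ for all $n\ge H/2$.

The learner earns $0$, since it never plays *collect*. The constant policy *collect* lies in $\Pi_{\rm lip}$, never earns a negative reward, and earns at least $cH$ on $\{S\ge1\}$. This proves the bound. When $\theta<1$ we took $s=1$, so the game depends on neither $\delta$ nor $H$. ∎

**Proof of Theorem 3.5.** Let $U^A$ and $U^E$ be the optimal value functions in the two populations. Run both populations under the same noise, and put
$$D_n=\mathbb E\max_x|U_n^A(x,\rho_n^A)-U_n^E(x,\rho_n^E)|.$$
For $\bullet\in\{A,E\}$, the Bellman equation reads
$$U_n^\bullet(x,\rho_n^\bullet)=\max_a\Big\{r(x,a,\rho_n^\bullet)+\mathbb E\Big[\sum_yP(y|x,a,\rho_n^\bullet,\varepsilon_{n+1})\,U_{n+1}^\bullet(y,\rho_{n+1}^\bullet)\,\Big|\,\varepsilon_1,\dots,\varepsilon_n\Big]\Big\}.$$
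Subtract the two equations and use $\mathbb E\|\rho_n^A-\rho_n^E\|\le\delta^{ADV}$:
$$D_n\le\big(L_r+L_Pr_{\max}(H-1-n)\big)\delta^{ADV}+D_{n+1},\qquad D_H=0.$$
So the two best-response values differ by at most $\big(L_rH+\frac12r_{\max}L_PH(H-1)\big)\delta^{ADV}$. Also, $V(\pi,\pi)=\mathbb E\sum_{n,x,a}\mu_n^\pi(x,a)r(x,a,\rho_n^\pi)$, which gives
$$|V(\pi^A,\pi^A)-V(\pi^E,\pi^E)|\le H(L_r+r_{\max})\delta^{ADV}.$$
Adding the two estimates proves the theorem. ∎

**Proof of Corollary 3.6.** We use the standard likelihood argument. Fix $n$, and for $f\in\mathcal C$ put
$$h_f^2=\mathbb E\sum_a\Big(\sqrt{f(a|X_n,\rho_n^E)}-\sqrt{\pi_n^E(a|X_n,\rho_n^E)}\Big)^2.$$
For one observation, the square root of the likelihood ratio of $f$ to $\pi_n^E$ has mean $1-h_f^2/2$. By Markov's inequality, the likelihood of $f$ is at least that of $\pi_n^E$ with probability at most $e^{-Nh_f^2/2}$. By Cauchy–Schwarz, the BC error of $f$ at time $n$ is at most $2h_f$. A union bound over $n$ and $f$ gives
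$$\delta^{BC}\le\sqrt{8\log(H|\mathcal C|/\zeta)/N}$$
with probability at least $1-\zeta$. Now apply (4). ∎

## Appendix B. Additional Details to the Examples

**Proof of Proposition 4.1.** The argument is a standard one on convergence of image measures; see Aleksandrova et al. (1999) for more general results.

Fix $\mu$. Let $R$ be the open set $O_\mu$ with a Lebesgue-null carrier of the singular part of $\nu^0$ removed. Let $\mu_k\to\mu$, and write $F_k=F(\mu_k,\cdot)$ and $F_\infty=F(\mu,\cdot)$ as maps into $\mathbb R^{|\mathcal X|-1}$. Then $F_k\to F_\infty$ locally in $C^1$.

Replacing the weights $P(y|x,a,\bar\mu_k,e)$ by $P(y|x,a,\bar\mu,e)$ changes $\Gamma^R_{x,a}(\mu_k)$ by at most $L_P\|\mu_k-\mu\|$. It therefore suffices to show, for each $g\in L^1(O_\mu)$, that the image of $g\,de$ under $F_k$ converges in variation to its image under $F_\infty$.

Taking images does not increase the variation norm. By density and a partition of unity, we may thus assume that $g$ is continuous and compactly supported in a small ball. By the rank condition, we can append coordinates of $e$ to $F_\infty$ to obtain a map $J_\infty$ into $\mathbb R^m$ whose derivative on this ball is close to a fixed invertible matrix. Append the same coordinates to $F_k$ to obtain $J_k$. For large $k$, each $J_k$ is a diffeomorphism from the ball onto its image.

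The image densities $(g/|\det DJ_k|)\circ J_k^{-1}$, extended by zero, are uniformly bounded and supported in a fixed bounded set. They converge pointwise to the density for $J_\infty$, hence in $L^1$. Projecting away the appended coordinates finishes the proof. ∎

**Proof of Proposition 4.2.** On the tangent space of the simplex, $\partial_\xi F$ is $\eta$ times the identity. The first claim therefore follows from Proposition 4.1.

For the second, let $d=d(\mu,\mu')$ and $h=(F(\mu,\xi)-F(\mu',\xi))/\eta$. The vector $h$ does not depend on $\xi$, and $\eta\|h\|\le d$. Pair $\xi$ for $\mu$ with $\xi+h$ for $\mu'$. Paired values give the same mean field, and agent kernels at distance at most $2d$.

For uniform $\xi$, the probability that $\xi+h$ lies in the simplex is $(1-\|h\|/2)_+^{|\mathcal X|-1}$. The unpaired mass on each side is thus at most $(|\mathcal X|-1)\|h\|/2$. The variation distance is at most
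$$(|\mathcal X|-1)d/\eta+2d\le(|\mathcal X|+1)d/\eta\le\kappa\|\mu-\mu'\|.\qquad∎$$

**Proof of Proposition 4.3.** Constants depend only on $b$ and $\eta$. Let $z_n=\rho_n^E(1)$ and $\omega_n=\min\{z_n,1-z_n\}$. Let $v_n$ be the fraction of experts playing action $1$.

*The expert rarely approaches the boundary.* The kernel does not depend on $x$, so the optimal value in the expert population has the form $-\rho(x)+c_n(\rho)$. For $n\le H-2$, the advantage of action $1$ over action $0$ is therefore $(1-\eta)(1-2\mathbb E[z_{n+1}|z_n])$.

Suppose $z_n\le\frac12$, so that $[e\rho_n^E](1)\le e$. If $v_n<\frac12$, this advantage is positive, and equilibrium forces $v_n=1$ almost surely, a contradiction. Hence $v_n\ge\frac12$, which gives $z_{n+1}\ge(1-\eta)/2$. Also $1-z_{n+1}\ge\eta(1-\varepsilon_{n+1})$. The case $z_n\ge\frac12$ is symmetric. Thus
$$\omega_{n+1}\ge\min\{(1-\eta)/2,\ \eta\varepsilon_{n+1},\ \eta(1-\varepsilon_{n+1})\},$$
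and $\mathbb P(\omega_n<t)\le Ct^b$ for all $n<H$ and $t>0$.

*Regularity away from the boundary.* Let $\phi$ be the logistic function, and write $z_n=\phi(\tau)$. Given $z_n$, the density $f$ of $[\varepsilon_{n+1}\rho_n^E](1)$ satisfies
$$f(\phi(t))=c_b\,\phi'(t-\tau)^{b-1}\,\frac{\phi'(t-\tau)}{\phi'(t)}.$$
The factor $\phi'(t-\tau)^{b-1}$ is unimodal and at most $1$. Since $(\log\phi')'=1-2\phi$, the ratio is monotone and at most $e^{|\tau|}\le1/\omega_n$. So $f$, extended by zero, has total variation at most $C/\omega_n$, and $\|f(\cdot+h)-f\|_{L^1}\le C|h|/\omega_n$.

Replacing $\mu_n^E$ by $m_n^A(\rho_n^E)$ translates $z_{n+1}$ by at most $g_n$. Pair the values of $[\varepsilon_{n+1}\rho_n^E](1)$ that give the same mean field, as in the previous proof. This yields
$$\|\Gamma_{x,a}(\mu_n^E)-\Gamma_{x,a}(m_n^A(\rho_n^E))\|\le\min\{2,\ Cg_n/\omega_n\}.$$
For every $t>0$, the right side has mean at most $C(\delta^{BC}/t+t^b)$. Optimizing over $t$ and using $|u_n|\le H$ shows that (5) holds for every value sequence, with $B=CH^2(\delta^{BC})^{b/(b+1)}$. Lemma A.1 concludes the proof. ∎
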